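# Stacked Convex Algorithms for Kernel Learning with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel learning aims to find, from data, a kernel nearly as good as the one we would choose if we knew the target. Kernels parameterized by positive matrices can match any kernel on a finite sample, but this does not tell us how much data is needed to identify a good one. We answer this question for polynomial targets and Gaussian inputs. Consider any class of polynomials of bounded degree that is closed under affine substitution. We show that an algorithm which stacks the eigenvector step of Tessellated Kernel learning learns the class to any fixed accuracy, in cubic time, from a number of samples proportional to its pseudo-dimension. In particular, every polynomial of bounded degree in a bounded number of hidden features, each of degree $d$ in $n$ variables, is learned from $O(n^d)$ samples. This is optimal, and it requires no genericity or conditioning assumption. With exact labels, an accelerated algorithm reaches error $\epsilon$ from $O(n^d\log(1/\epsilon))$ samples in polynomial time.

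**Keywords:** kernel learning, universal kernels, feature learning, hierarchical polynomials, sample complexity

## 1. Introduction

The amount of data that a kernel method needs depends on how well its kernel suits the target. Kernel learning therefore treats the kernel as a decision variable (Lanckriet et al., 2004). Colbert and Peet (2020) parameterized kernels by positive matrices and introduced the Tessellated Kernels, which are tractable, dense and universal. Talitckii, Colbert and Peet (2024) then showed that the optimization over the matrix reduces to a sequence of eigenvector computations. Their motivation is that each data source has an ideal kernel, which a dense set can approximate. Density, however, does not imply that this kernel can be identified from few samples.

The difficulty is visible for targets of the form
$$
f(x)=g\big(p_1(x),\dots,p_r(x)\big),\qquad x\in\mathbb R^n,\quad \deg p_i\le d,\quad \deg g\le r, \tag{1}
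$$
where all the polynomials are unknown. An ideal kernel is a universal kernel applied to the hidden features $p_i$. These features have $O(n^d)$ coefficients, yet any fixed kernel needs on the order of $n^{dr}$ samples. Optimizing over $D$ basis kernels can lower this bound by at most a factor of $D$ (Proposition 2).

The same targets are used to study feature learning in neural networks. For linear features ($d=1$), Chen and Meka (2020) obtained $\tilde O(n)$ samples under a non-degeneracy condition on $g$, and Damian, Lee and Bruna (2025) analyzed sequential spectral methods for a fixed $g$. For one nonlinear feature, Wang, Nichani and Lee (2024) obtained $\tilde O(n^d)$ samples when the feature is a balanced sum of many components and $g$ has a nonzero linear Hermite coefficient. For several quadratic features on the sphere, Fu et al. (2025) obtained $\tilde O(n^4)$ samples, assuming small operator norms and a well-conditioned expected Hessian. Layerwise methods for specially structured or random features appear in Dandi et al. (2025) and Tabanelli et al. (2026). These results for nonlinear features rely on the features being nearly Gaussian. In general, the features may be far from Gaussian and nearly dependent, and $g$ may have large coefficients that cancel.

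The goal of this paper is to reach the optimal $O(n^d)$ samples for every target of the form (1), for Gaussian inputs and with no further assumption. To our knowledge, this was not known for any $d\ge2$. Our result is in fact more general. For every class of polynomials of bounded degree that is closed under affine substitution, a cubic-time algorithm succeeds with a number of samples proportional to the pseudo-dimension (Theorem 3). This is the classical sample bound for empirical risk minimization over the class. The algorithm is told only one integer about the class. It repeats the eigenvector step of Talitckii et al., using as labels the sections of a Tessellated Kernel in the output and the features found so far (Section 4).

The proof examines the limit of a sequence of counterexamples (Section 5). In this limit, polynomials become functions of independent Gaussian variables, each carrying a weight. This structure is essentially known (Kane, 2017; De and Servedio, 2014; Herry, Malicet and Poly, 2024). We show that a class of pseudo-dimension $O(n^d)$ involves only weights up to $d$. We then show, by induction on the weight, that the algorithm recovers every variable on which the target depends (Section 6). Section 7 adds a self-correction step that makes the convergence geometric when labels are exact.

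The constants in these results do not depend on $n$ or on the coefficients of the target. They come from a compactness argument and are not explicit, and we make no claim about practical performance.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|F\|_s=(\mathbb E|F|^s)^{1/s}$, and $\|F\|=\|F\|_2$. The norm in the Reproducing Kernel Hilbert Space (RKHS) of a kernel $k$ is $\|\cdot\|_k$. The number $t$ clipped to $[-R,R]$ is $[t]_R$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, and $n_P=\binom{n+d}{d}$.

If $F$ is a polynomial of degree at most $\ell$ in Gaussian variables, or an $L_2$ limit of such polynomials, hypercontractivity (Janson, 1997) gives
$$
\|F\|_s\le (s-1)^{\ell/2}\|F\|,\qquad s\ge2. \tag{2}
$$

The pseudo-dimension, $\operatorname{Pdim}$, of a class of functions is the VC dimension of the sets $\{(x,t):f(x)>t\}$. For a vector space it equals the dimension. We use two further facts.

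* **(P1)** If a class has $D$ real parameters and each value $f(x)$ is a polynomial of degree at most $s$ in them, then $\operatorname{Pdim}=O(D\log(s+1))$ (Goldberg and Jerrum, 1995).
* **(P2)** Under any probability measure, the clipped functions $[f]_R$ have an $L_1$ $\delta$-net of size at most $\exp(C(1+\operatorname{Pdim}))$, where $C$ depends only on $R$ and $\delta$ (Haussler, 1995).

We count real arithmetic operations and random draws, and charge cubic cost for a symmetric eigendecomposition. Ties in any optimization may be broken by any measurable rule.

## 3. Polynomial Models and Kernel Learning

We observe $m$ independent copies of $(x,y)$, where $y=f(x)+\nu$. The input $x$ is Gaussian with unknown mean and unknown nonsingular covariance. The noise $\nu$ is independent of $x$, with mean zero and variance at most one. The *risk* of a predictor $\hat f$ is $\mathbb E\|\hat f-f\|^2$.

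### 3.1 Models

We consider classes that make sense for any number of inputs and do not prefer any coordinate system.

**Definition 1.** A *model* is a sequence $\mathcal M=(\mathcal M_n)_{n\ge1}$ of sets of polynomials on $\mathbb R^n$, of uniformly bounded degree and not all constant, such that $f\circ A\in\mathcal M_q$ whenever $f\in\mathcal M_n$ and $A:\mathbb R^q\to\mathbb R^n$ is affine. Its *order* is the largest integer $d$ for which $\liminf_{q\to\infty}\operatorname{Pdim}(\mathcal M_q)/q^d>0$.

If $f(a)\ne f(b)$, an affine map can send each of the $q$ unit vectors to $a$ or to $b$ as we please, so $\operatorname{Pdim}(\mathcal M_q)\ge q$. Hence the order lies between $1$ and the degree bound, and $n_P=O(\operatorname{Pdim}(\mathcal M_n))$.

The polynomials (1) form a model, which we denote by $\mathcal P^{d,r}$. It contains all polynomials of degree $d$ and has $rn_P+\binom{2r}{r}$ parameters, so its order is $d$ by (P1). Particular cases include the following.

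* Networks with polynomial activations, bounded depth and bounded hidden width lie in $\mathcal P^{1,r}$ for some $r$.
* Networks in which arbitrarily wide layers of total degree $d$ feed a network of the previous kind through a bounded number of units lie in $\mathcal P^{d,r}$ for some $r$.
* Linear transformers, with layers $x_i\mapsto Wx_i+\sum_{h,j}(x_i^TQ_hx_j)V_hx_j$ and a linear scalar output, lie in $\mathcal P^{2,r}$, where $r$ depends only on the numbers of layers, heads and tokens. Indeed, by induction, each token is a sum of boundedly many linear images of the input, with coefficients that are polynomials in boundedly many quadratic forms.

### 3.2 Lower Bounds

The next proposition records two standard obstructions. The first is a dimension argument (see Kamath, Montasser and Srebro, 2020). It applies to kernel learning over any set spanned by $D$ fixed basis kernels.

**Proposition 2.** Let $x$ be standard Gaussian, and consider the worst-case risk over $f\in\mathcal P_n^{d,r}$ with $\|f\|\le1$.

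1. Let $n\ge dr$ and fix $G_1,\dots,G_D$. If $\hat f$ always lies in the span of $1$ and the functions $G_a(x_i,\cdot)$, the risk is at least $1-(Dm+1)/\binom n{dr}$.
2. For any algorithm, the risk is at least $1-m/n_P$ with exact labels, and at least $\min\{1/4,\ n_P/(16m)\}$ with standard Gaussian noise.

**Proof.** The products of $dr$ distinct coordinates are orthonormal members of $\mathcal P_n^{d,r}$. The span in Part 1 does not depend on the labels, so Bessel's inequality gives the bound on average over these targets.

For Part 2 with exact labels, draw $f$ uniformly from the unit sphere of the polynomials of degree at most $d$. Its projection onto the subspace vanishing at the sample points has expected squared norm at least $1-m/n_P$. Reversing the sign of this component leaves the data unchanged, which gives the bound.

With noise, give $f$ independent random Hermite coefficients $\pm\tau$, where $\tau^2=\min\{1/n_P,1/(4m)\}$. Changing one sign changes the law of the data by Kullback-Leibler divergence $2m\tau^2\le1/2$. By Pinsker's inequality, each sign is missed with probability at least $1/4$. The risk is therefore at least $n_P\tau^2/4$. ∎

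## 4. An Efficient Algorithm for Stacked Kernel Learning

To escape the first obstruction, we let the kernel depend on features that are learned one at a time. We use the Tessellated Kernel
$$
k_0(s,z)=\prod_i\big(2-\max\{s_i,z_i\}\big),\qquad s_i,z_i\in[0,1].
$$
This kernel is universal (Talitckii et al., 2024, Lemma 14). Its sections $k_0(\cdot,z)$ span a dense subspace of the continuous functions on the cube, and by continuity rational $z$ suffice. A coordinate with $z_i=1$ contributes the factor $1$. We map real values into the cube by applying $\sigma(t)=\frac12+\frac{t}{2(1+|t|)}$ to each coordinate.

The algorithm constructs polynomial features $u_1,u_2,\dots$. A *task* is a pair $(w,z)$, where $w\in\{1,\dots,d\}$ is its *level* and $z=(z_0,z_1,\dots)$ is a sequence of rationals in $[0,1]$ that is eventually equal to $1$. The label of the task is
$$
\varphi_z(x,y)=k_0\big(\sigma(y,u_1(x),u_2(x),\dots),\,z\big).
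$$
Fix a list in which every task occurs infinitely often, and in which the $t$-th task has $z_i=1$ for all $i\ge t$. The $t$-th label then involves only $u_1,\dots,u_{t-1}$.

> **Algorithm 1: Stacked kernel learning.**
>
> **Initialize:** Given $d$ and $m\ge16n_P$ samples, set $T=\lfloor\frac14\log_2(m/n_P)\rfloor$. Reserve $T$ disjoint batches of size $B=\lfloor m/(2T)\rfloor$, and let $\hat{\mathbb E}_t$ denote the average over batch $t$.
>
> **Step 1:** For $t=1,\dots,T$, let $(w,z)$ be the $t$-th task.
>
> **(a)** Set $\alpha_t=\varphi_z-9^{-d}\sum_s\lambda_su_s^2$, summing over the earlier steps $s$ that had the same task.
>
> **(b)** Let $u_t$ maximize $|\hat{\mathbb E}_t([\alpha_t]_T\,p^2)|$ over polynomials $p$ with $\deg p\le w$ and $\hat{\mathbb E}_tp^2=1$. Set $\lambda_t=\hat{\mathbb E}_t([\alpha_t]_T\,u_t^2)$.
>
> **Step 2:** Let $u=(u_1,\dots,u_T)$ and $\hat k(x,x')=k_0(\sigma(u(x)),\sigma(u(x')))$. Return the minimizer $\hat f$ of $\hat{\mathbb E}(y-g(x))^2+\|g\|_{\hat k}^2/T$, where $\hat{\mathbb E}$ averages over the remaining samples.

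Our main result is the following.

**Theorem 3.** For every model $\mathcal M$ of order $d$ and every $\epsilon>0$, there is a constant $C$ with the following property. For every $n$, every input and noise distribution as in Section 3, every $f\in\mathcal M_n$ with $\|f\|\le1$, and every $m\ge Cn_P$, Algorithm 1 has risk at most $\epsilon$ and uses $O(m^3)$ operations. In particular, $O(\operatorname{Pdim}(\mathcal M_n))$ samples suffice.

Together with Proposition 2, this gives a sharp condition for the targets (1) with Gaussian noise. Their worst-case risk can tend to zero if and only if $m/n^d\to\infty$, and in that case the risk of Algorithm 1 does so. We prove the theorem in Section 6, after examining the two steps.

### 4.1 Step 1: Finding a Feature

Step 1(b) is an instance of the subproblem $OPT\_P$ of Talitckii et al. Let $Z$ be a basis of the polynomials of degree at most $w$ that is orthonormal on the batch. Such a basis exists almost surely because $B\ge n_P$. Use $N(\zeta,x)=Z(x)Z(x)^T\zeta$ in their framework, with $\zeta$ ranging over a centered cube. Up to a constant factor, this gives the kernels
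$$
k_P(x,x')=\big(Z(x)^TPZ(x')\big)\big(Z(x)^TZ(x')\big),\qquad P\succeq0.
$$
For the clipped residuals $a_i$ on the batch,
$$
\sum_{i,j}a_ia_jk_P(x_i,x_j)=\langle M^2,P\rangle,\qquad M=\sum_ia_iZ(x_i)Z(x_i)^T.
$$
Over positive matrices of fixed trace, this is maximized by a multiple of $vv^T$, where $v$ is a unit eigenvector of $M$ with eigenvalue of largest modulus. Then $u_t=v^TZ$. The residual update is a greedy fit by squares, similar to that of Livni, Shalev-Shwartz and Shamir (2014).

Step 1 costs $O(mn_P^2+mn_PT)$ operations in total. The next lemma, proved in Appendix A, shows that its averages are accurate.

**Lemma 4.** There is a constant $C_d$ such that the following holds with $\delta_T=C_dT^22^{-T}$. With probability at least $1-\delta_T$, for all $t\le T$ and all $p$ of degree at most $d$,
$$
|\hat{\mathbb E}_tp^2-\mathbb Ep^2|\le\delta_T\|p\|^2,\qquad
|\hat{\mathbb E}_t([\alpha_t]_Tp^2)-\mathbb E([\alpha_t]_Tp^2)|\le\delta_T\|p\|^2. \tag{3}
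$$
Here $\mathbb E$ is taken over a new pair $(x,y)$.

### 4.2 Step 2: Fitting the Predictor

Step 2 is a linear system and costs $O(m^3)$ operations. Its risk is governed by the quality of the learned kernel, which we measure by
$$
Q=\inf_g\Big(\|g-f\|^2+\|g\|_{\hat k}^2/T\Big)\le\|f\|^2 .
$$

**Lemma 5.** For any polynomial target $f$, the risk of Algorithm 1 is at most $2\,\mathbb EQ+4T^24^{-T}\,\mathbb Ey^2$.

**Proof.** Condition on Step 1 and let $g_*$ attain the infimum. Write $k_x=\hat k(x,\cdot)$, so that $\|k_x\|_{\hat k}^2\le2^T$. Optimality gives $\mathbb E[(y-g_*(x))k_x]=g_*/T$ and $\mathbb E(y-g_*(x))^2\le\mathbb Ey^2$. With $\hat\Sigma=\hat{\mathbb E}\,k_x\otimes k_x$,
$$
(\hat\Sigma+I/T)(\hat f-g_*)=(\hat{\mathbb E}-\mathbb E)\big[(y-g_*(x))k_x\big].
$$
The right side is an average of at least $m/2$ independent centered terms. Hence
$$
\mathbb E\|\hat f-g_*\|^2\le2^T\,\mathbb E\|\hat f-g_*\|_{\hat k}^2\le 2T^24^T\,\mathbb Ey^2/m.
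$$
The result follows from $m\ge16^T$ and $\|g_*-f\|^2\le Q$. ∎

## 5. Limits of Polynomials: Gaussian, Low Weight and Detectable

This section establishes three properties of limits of polynomials. Inputs are standard Gaussian. Fix a sequence of dimensions $n_j$ and a nonprincipal ultrafilter on $\mathbb N$. All limits in $j$ are taken along this ultrafilter.

Let $\mathcal A_w$ consist of the sequences $F=(F_j)$ of polynomials of degree at most $w$ on $\mathbb R^{n_j}$ with $\sup_j\|F_j\|<\infty$. We identify $F$ and $G$ when $\lim_j\|F_j-G_j\|=0$. As an ultraproduct of Hilbert spaces, $\mathcal A_w$ is a Hilbert space with $\langle F,G\rangle=\lim_j\mathbb EF_jG_j$. By (2), multiplication $\mathcal A_s\times\mathcal A_w\to\mathcal A_{s+w}$ is continuous, so $\mathcal A=\bigcup_w\mathcal A_w$ is an algebra.

### 5.1 The Limit is Gaussian

For a symmetric $w$-tensor $a$, let $I(a)$ be the component of $\langle a,x^{\otimes w}\rangle$ orthogonal to all polynomials of lower degree. Let $\partial_aG=\langle a,\nabla^wG\rangle$. Gaussian integration by parts gives
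$$
\mathbb E[I(a)G]=\mathbb E\,\partial_aG, \tag{4}
$$
and in particular $\|I(a)\|^2=w!\,|a|^2$.

Let $|a|_\square$ be the maximum of $\langle a,b\otimes c\rangle$ over unit tensors $b$ and $c$ of orders $s$ and $w-s$, with $0<s<w$. Set $|a|_\square=0$ when $w=1$. A *generator of weight* $w\ge1$ is an element $(I(a_j))$ of $\mathcal A_w$ with $\lim_j|a_j|_\square=0$. These elements form a closed subspace $\mathcal G_w$. Different weights are orthogonal, and we write $\mathcal G_{\le w}=\mathcal G_1\oplus\dots\oplus\mathcal G_w$.

The next proposition is a version of the structure theorems cited in the introduction. Part 1 is the fourth moment phenomenon of Nualart and Peccati (2005) and Peccati and Tudor (2005). The use of ultraproducts and derivations follows the algebraic argument of Erman, Sam and Snowden (2019).

**Proposition 6.** The algebra $\mathcal A$ can be identified with an algebra of random variables, preserving products and inner products, so that:

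1. The generators are centered and jointly Gaussian.
2. Given an orthonormal basis of each $\mathcal G_s$, the products $\prod_ih_{\gamma_i}(\xi_i)$ over distinct basis elements with $\sum_i\gamma_i\operatorname{weight}(\xi_i)\le w$ form an orthonormal basis of $\mathcal A_w$.
3. The joint law of finitely many elements of $\mathcal A$ is the weak limit of the joint laws of their $j$-th terms.

**Proof.** Let $\xi=(I(a_j))\in\mathcal G_w$. If $\deg G\le\ell$, the Hermite expansion gives $\mathbb E|\nabla^sG|^2\le\ell^s\|G\|^2$. By (2), the $L_4$ norm of $|\nabla^sG|$ is then at most $C_\ell\|G\|$. Thus $\partial_\xi G=(\partial_{a_j}G_j)$ is well defined on $\mathcal A$. The Leibniz rule reads
$$
\partial_a(GH)=G\,\partial_aH+H\,\partial_aG+\sum_{0<s<w}\binom ws\langle a,\nabla^sG\otimes\nabla^{w-s}H\rangle .
$$
The last sum has $L_2$ norm $O(|a|_\square\|G\|\|H\|)$. Hence $\partial_\xi$ is a derivation of $\mathcal A$.

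Let $\eta=(I(b_j))\in\mathcal G_s$. If $s<w$, then $\partial_\xi\eta=0$. If $s=w$, it is the constant $\langle\xi,\eta\rangle$. If $s>w$, then $\partial_{a_j}I(b_j)$ is a fixed multiple of $I(c_j)$, where $c_j$ is the contraction of $b_j$ with $a_j$, and $|c_j|\le|a_j||b_j|_\square\to0$. So $\partial_\xi\eta=\langle\xi,\eta\rangle$ in every case. By (4), any generators $\eta_1,\dots,\eta_s$ satisfy
$$
\langle\xi\eta_1\cdots\eta_s,1\rangle=\sum_i\langle\xi,\eta_i\rangle\Big\langle\prod_{i'\ne i}\eta_{i'},1\Big\rangle .
$$
This is the recursion that determines centered Gaussian moments.

Next let $\mathcal B_w\subset\mathcal A_w$ be the closed span of the products of generators of total weight at most $w$, including the empty product. We show by induction that $\mathcal B_w=\mathcal A_w$. The case $w=0$ is immediate. By induction and continuity of multiplication, $\mathcal B_w$ contains $\mathcal A_{w-1}$ and $\mathcal A_s\mathcal A_{w-s}$ for $0<s<w$.

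Suppose $F\in\mathcal A_w$ is orthogonal to $\mathcal B_w$. Being orthogonal to $\mathcal A_{w-1}$, it has the form $(I(a_j))$. For symmetric tensors $b,c$ whose orders add to $w$, Eqn. (4) gives $\mathbb E[I(a)I(b)I(c)]=w!\langle a,b\otimes c\rangle$. Choose $b_j,c_j$ attaining $|a_j|_\square$. They can be taken symmetric, and their orders are constant on a set in the ultrafilter. Orthogonality now gives $\lim_j|a_j|_\square=0$. Thus $F\in\mathcal G_w\subset\mathcal B_w$, and so $F=0$.

Finally, take a centered Gaussian process indexed by the generators, with covariance $\langle\cdot,\cdot\rangle$. Since all moments agree, the polynomials in the generators embed isometrically and multiplicatively in $L_2$. The embedding extends to each $\mathcal A_w$ by continuity and remains multiplicative by (2). This proves Parts 1 and 2. Part 3 holds for generators because a Gaussian law is determined by its moments. It follows for polynomials in generators, and then for all of $\mathcal A$ by $L_2$ approximation. ∎

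### 5.2 Models Involve Only Low Weights

The second property connects the order of a model to the weights in its limits. It is an analytic counterpart of the fact that polynomial identities force bounded strength (Bik, Draisma and Eggermont, 2019). It makes no reference to how a polynomial is represented, so cancellation between large coefficients causes no difficulty.

Let $v=(v_1,\dots,v_q)$ be independent standard Gaussian vectors in $\mathbb R^n$, let $\theta$ be independent and uniform on $\{\pm1\}^q$, and set
$$
x_\theta=q^{-1/2}\sum_{i=1}^q\theta_iv_i .
$$
Each $x_\theta$ is standard Gaussian. Let $V_q(\mathcal M)\subset\mathbb R^{2^q}$ be the closure of the set of restrictions of members of $\mathcal M_q$ to $\{\pm1\}^q$.

**Lemma 7.** Let $\mathcal M$ have order $d$ and let $F\in\mathcal A_\ell$. Suppose that for every $q$ and all large $j$ there is a random $e\in V_q(\mathcal M)$, with $(e,v)$ independent of $\theta$, such that
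$$
\mathbb E\,e(\theta)^2\le4,\qquad \mathbb E[F_jH]=\mathbb E[e(\theta)H(x_\theta)]\quad\text{whenever }\deg H\le\ell. \tag{5}
$$
Then $F$ is measurable with respect to $\mathcal G_{\le d}$. In particular, this holds if $F_j\in\mathcal M_{n_j}$ and $\|F_j\|\le2$.

**Proof.** The last statement follows by taking $e(\theta)=F_j(x_\theta)$. For the first, by Proposition 6 it suffices to show that $\langle F,H\rangle=0$ for each basis element $H=\prod_ih_{\gamma_i}(\xi_i)$ of $\mathcal A_\ell$ in which $\gamma_1\ge1$ and $\xi_1$ has weight $w>d$. Let $H_j=\prod_ih_{\gamma_i}(\xi_{i,j})$.

By the inequalities of Hölder and Chebyshev, replacing $e$ by $[e]_R$ changes $\mathbb E[e(\theta)H_j(x_\theta)]$ by at most $2\|H_j\|_4(4/R^2)^{1/4}$. It is therefore enough to show, for each fixed $R$, that $\inf_qS_q=0$, where
$$
S_q=\lim_j\ \mathbb E_v\sup_{e\in V_q(\mathcal M)}\big|\mathbb E_\theta\,[e(\theta)]_R\,H_j(x_\theta)\big| .
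$$

For fixed $\theta$, the linear map $v\mapsto x_\theta$ has orthonormal rows, so composition with it preserves both $|\cdot|$ and $|\cdot|_\square$. Hence the sequences $\xi_{i,j}(x_\theta)$ are generators for the dimensions $qn_j$. By Proposition 6, they converge jointly in law to centered Gaussian processes $X_i(\theta)$. These processes are independent, and $X_i$ has covariance $(\theta^T\theta'/q)^{w_i}$, where $w_i$ is the weight of $\xi_i$. The supremum is continuous in these finitely many values and is uniformly integrable. Thus
$$
S_q=\mathbb E\sup_e\big|\mathbb E_\theta\,[e]_R\,h_{\gamma_1}(X_1)\,Y\big|,\qquad Y=\prod_{i>1}h_{\gamma_i}(X_i).
$$

Write $\theta_J=\prod_{i\in J}\theta_i$ and expand $(\theta^T\theta'/q)^w=\sum_Jc_J\theta_J\theta'_J$. Here $c_J\ge0$, and $c_J=w!/q^w$ when $|J|=w$. We may therefore write $X_1=\sum_J\sqrt{c_J}\,\beta_J\theta_J$ with independent standard Gaussians $\beta_J$. Define
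$$
X(\theta)=\binom qw^{-1/2}\sum_{|J|=w}\beta_J\theta_J .
$$
For each $\theta$, the variable $X(\theta)$ is standard Gaussian, and its correlation with $X_1(\theta)$ tends to one as $q\to\infty$.

Fix $\delta>0$. Choose a bounded Lipschitz function $\tilde h$ with Gaussian mean zero, and a level $R'$, so that for all large $q$
$$
R\,\mathbb E\big|h_{\gamma_1}(X_1)Y-\tilde h(X)[Y]_{R'}\big|\le\delta .
$$
The choice does not depend on $q$, because the law of $Y(\theta)$ does not. For fixed $e$ and $Y$, the quantity $\mathbb E_\theta[e]_R\,\tilde h(X)[Y]_{R'}$ is a centered function of $(\beta_J)$ with Lipschitz constant $C\binom qw^{-1/2}$. Here $C$ denotes constants independent of $q$.

By (P2), at an additional cost of $\delta$ we may restrict the supremum to $\exp(C(1+\operatorname{Pdim}(\mathcal M_q)))$ functions. Gaussian concentration then gives
$$
S_q\le2\delta+C\Big((1+\operatorname{Pdim}(\mathcal M_q))\Big/\binom qw\Big)^{1/2}.
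$$
Since $w>d$, the last term has lower limit zero. As $\delta$ is arbitrary, $\inf_qS_q=0$. ∎

### 5.3 Missing Variables are Detectable

The third property says that an unexplained part of a polynomial always appears in conditional second moments. Such moments were used by Cook and Weisberg (1991), and the use of large values of a polynomial is due to Chen and Meka (2020). We need a version with infinitely many variables and arbitrary noise.

**Lemma 8.** Let $\mathcal W$ be a closed subspace of $\mathcal G_{\le w}$. Let $F\in\mathcal A$ be measurable with respect to $\mathcal G_{\le w}$, and let $\nu$ be independent of $\mathcal G_{\le w}$. Suppose that
$$
\mathbb E[\eta^2\mid F+\nu,\mathcal W]=1
$$
for every unit $\eta\in\mathcal G_{\le w}$ orthogonal to $\mathcal W$. Then $F$ is measurable with respect to $\mathcal W$.

**Proof.** For bounded $\mathcal W$-measurable $H$ and real $t$,
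$$
0=\mathbb E\big[He^{\mathrm it(F+\nu)}(\eta^2-1)\big]=\mathbb Ee^{\mathrm it\nu}\cdot\mathbb E\big[He^{\mathrm itF}(\eta^2-1)\big].
$$
The second factor must vanish near $t=0$. Differentiating there gives $\mathbb E[F^s(\eta^2-1)\mid\mathcal W]=0$ for every $s\in\mathbb N$.

The variable $F$ depends on countably many orthonormal elements of $\mathcal W$ and countably many orthonormal elements $\eta_1,\eta_2,\dots$ orthogonal to $\mathcal W$. Condition on the former. For almost every value, $F$ is a square-summable Hermite series of bounded degree in the $\eta_i$, and $\mathbb EF^s\eta_i^2=\mathbb EF^s$ for all $i$ and $s$. We show that such a series is constant.

Suppose instead that its degree is $\ell\ge1$. Its conditional expectation on some finite set of the $\eta_i$ is a polynomial of degree $\ell$. Condition further on a direction where the leading form is nonzero. The result is a polynomial of degree $\ell$ in one Gaussian variable. By Jensen's inequality, there is $c>0$ with $\|F\|_s\ge cs^{\ell/2}$ for all large $s$.

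Choose $K$ and a polynomial $F'$ of degree at most $\ell$ in $\eta_1,\dots,\eta_K$ such that $\|F-F'\|\le c/4$. For even $s$ we have $\mathbb E[F^s\sum_{i\le K}\eta_i^2]=K\,\mathbb EF^s$. Hence the event $\sum_{i\le K}\eta_i^2\le2K$ carries at least half of $\mathbb EF^s$. On this event $|F'|\le M$ for some $M$ independent of $s$. By (2),
$$
cs^{\ell/2}\le\|F\|_s\le2\big(M+\|F-F'\|_s\big)\le2M+\tfrac c2s^{\ell/2},
$$
which is false for large $s$. ∎

## 6. Convergence of the Stacked Algorithm

We now combine the three properties. The features found by Algorithm 1 need not be generators, and the algorithm never tests whether they are. Each feature later appears inside the labels, however, and this causes the algorithm to learn the variables from which that feature is built.

**Proposition 9.** Consider a sequence of problems with standard Gaussian inputs, noise as in Section 3, and $m/n_P\to\infty$. Suppose $\|f_j\|\le1$ and $f=(f_j)\in\mathcal A$ is measurable with respect to $\mathcal G_{\le d}$. Then the risk of Algorithm 1 has limit zero.

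**Proof.** We have $T_j\to\infty$ and $Q_j\le1$. By Lemma 5, it suffices to prove that $\lim_j\mathbb P(Q_j>\epsilon)=0$ for each $\epsilon>0$. Suppose not. By Lemma 4, for a set of $j$ in the ultrafilter we can fix an outcome of Step 1 that satisfies (3) and has $Q_j>\epsilon$. We show that $\lim_jQ_j=0$ for these outcomes, which is a contradiction.

*Passing to the limit.* Fix $t$, and let $w_t$ be the level of the $t$-th task. By (3), the $t$-th features define a unit element $u_t\in\mathcal A_{w_t}$. The noise laws are tight, so they have a weak limit. Adjoin a variable $\nu$ with this law, independent of $\mathcal A$, and put $y=f+\nu$.

Suppose inductively that the numbers $\lambda_{s,j}$ are bounded in $j$ for $s<t$. Then $\alpha_{t,j}$ is bounded in $L_4$, and clipping changes it in $L_2$ by at most $\|\alpha_{t,j}\|_4^2/T_j\to0$. By (2) and (3), $\lambda_{t,j}$ is bounded as well. Let $\lambda_t$ be its limit, and define $\alpha_t$ from the limit variables by the formula in Step 1(a). By (3), Part 3 of Proposition 6 and uniform integrability, the optimality in Step 1(b) becomes
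$$
\mathbb E\alpha_tu_t^2=\lambda_t,\qquad |\mathbb E\alpha_tp^2|\le|\lambda_t|\,\|p\|^2\quad\text{for all }p\in\mathcal A_{w_t}. \tag{6}
$$
Let $t'$ be the next step with the same task. Then $\alpha_{t'}=\alpha_t-9^{-d}\lambda_tu_t^2$. Since $\mathbb Eu_t^4\le9^d$,
$$
\|\alpha_{t'}\|^2\le\|\alpha_t\|^2-9^{-d}\lambda_t^2 .
$$
Thus $\lambda_t\to0$ along the steps of any one task.

*Induction on the weight.* Let $\mathcal F$ be the sigma-algebra generated by all the $u_t$, and let $\mathcal W_w$ be the closed subspace of $\mathcal F$-measurable elements of $\mathcal G_{\le w}$. We prove two statements for $w\le d$.

* $(\mathrm A_w)$ Every feature $u_t$ with $w_t=w$ is measurable with respect to $\mathcal W_w$.
* $(\mathrm B_w)$ Every unit $\eta\in\mathcal G_{\le w}$ orthogonal to $\mathcal W_w$ satisfies $\mathbb E[\eta^2\mid y,\mathcal F]=1$.

Statement $(\mathrm B_0)$ is vacuous. Assume $(\mathrm B_{w-1})$ and let $w_t=w$. By Part 2 of Proposition 6, $u_t=F+\xi$, where $\xi\in\mathcal G_w$ and $F\in\mathcal A_w$ is measurable with respect to $\mathcal G_{\le w-1}$. The variable $\xi$ is independent of $\mathcal G_{\le w-1}$. Since $u_t$ and the elements of $\mathcal W_{w-1}$ are $\mathcal F$-measurable, $(\mathrm B_{w-1})$ gives the hypothesis of Lemma 8 with $\xi$ as the noise. Hence $F$ is measurable with respect to $\mathcal W_{w-1}$. It follows that $\xi=u_t-F\in\mathcal W_w$, which proves $(\mathrm A_w)$.

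Now let $\eta$ be as in $(\mathrm B_w)$, and let $t$ run through the steps of a task $(w,z)$. The difference $\varphi_z-\alpha_t$ is a combination of squares of features of level $w$. By $(\mathrm A_w)$, it is independent of $\eta$. Applying (6) with $p=\eta$ and with $p=1$ gives
$$
\big|\mathbb E\varphi_z(\eta^2-1)\big|=\big|\mathbb E\alpha_t(\eta^2-1)\big|\le2|\lambda_t|\to0 .
$$
So $\eta^2-1$ is orthogonal to every $\varphi_z$. Because $k_0$ is universal and $\sigma$ is injective, $\mathbb E[\eta^2-1\mid y,u_1,\dots,u_s]=0$ for every $s$. This proves $(\mathrm B_w)$.

*Recovering the target.* By $(\mathrm B_d)$, Lemma 8 applies to $y=f+\nu$. Hence $f$ is $\mathcal F$-measurable. By martingale convergence and universality, for any $\delta>0$ there are $s$ and a finite sum
$$
g=\sum_ic_i\,k_0\big(\sigma(u_1,\dots,u_s),z^i\big)
$$
with $\|g-f\|^2<\delta$. Define $g_j$ by the same formula in problem $j$, so that $\lim_j\|g_j-f_j\|^2<\delta$. Padding each $z^i$ with ones shows that $g_j$ lies in the RKHS of the learned kernel. Its squared norm there is at most $\sum_{i,i'}c_ic_{i'}k_0(z^i,z^{i'})$, which does not depend on $j$. Therefore $\lim_jQ_j\le\delta$, and $\delta$ is arbitrary. ∎

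**Proof of Theorem 3.** The operation count was given in Section 4. Both the model and the steps of Algorithm 1 are invariant under invertible affine changes of the input, so we may assume that $x$ is standard Gaussian. If no constant $C$ works, there is a sequence of problems with $m/n_P\to\infty$ and risk greater than $\epsilon$. By Lemma 7, its targets satisfy the hypothesis of Proposition 9. This is a contradiction. ∎

**Note:** Measurability is preserved by $L_2$ limits. Theorem 3 therefore also holds for any family of polynomials of bounded degree and norm at most one that lies, for each $\delta>0$, within distance $\delta$ of some $\mathcal P^{d,r}$. An example with $d=1$ and standard inputs is the family of networks $\sum_ic_ih_\ell(a_i^Tx)$ of arbitrary width, with $|a_i|=1$ and $\sum_i|c_i|\le1$. Sampling $\lceil\delta^{-2}\rceil$ of the terms gives the required approximation.

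## 7. An Accelerated Algorithm for Geometric Convergence

Theorem 3 does not say how the number of samples depends on $\epsilon$. We now obtain logarithmic dependence for exact labels and standard Gaussian inputs.

Applying Algorithm 1 repeatedly to the residual is not covered by that theorem, since the residuals do not remain in one model. We restore their structure by correcting the predictor on random low-dimensional subspaces, in the spirit of self-correction for polynomials (Rubinfeld and Sudan, 1996). This step uses no labels.

Fix $d$ and $r$, put $\ell=dr$, and let $L$ be a large integer. Let $Z$ be the vector of the $D=\binom{n+\ell}{\ell}$ orthonormal Hermite polynomials of degree at most $\ell$. For a pair $(x,\Delta)$ that we can simulate, with $x$ standard Gaussian, let $\Pi\Delta=\mathbb E[\Delta Z(x)]^TZ$ be the projection of $\Delta$ onto their span. We estimate it by
$$
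\hat\Pi\Delta=\frac1{L^2D}\sum_{i=1}^{L^2D}\Delta_i\,\mathbf 1\{|Z(x_i)|^2\le LD\}\,Z(x_i)^TZ .
$$
The excluded event has probability at most $1/L$. By Hölder's inequality and (2), the bias has norm at most $3^{\ell/2}L^{-1/4}\|\Delta\|$. The variance is at most $\|\Delta\|^2/L$. Hence
$$
\mathbb E\|\hat\Pi\Delta-\Pi\Delta\|^2\le\big(3^\ell L^{-1/2}+L^{-1}\big)\|\Delta\|^2. \tag{7}
$$

> **Algorithm 2: Stacked kernel learning with self-correction.**
>
> **Initialize:** Set $g=0$ and $q=L!$. Repeat the following $\lceil\log_2(1/\epsilon)\rceil$ times.
>
> **Step 1:** For simulated $v$, let $\pi_v$ be a nearest point of $V_q(\mathcal P^{d,r})$ to the function $\theta\mapsto g(x_\theta)$. Set $g'=g+\hat\Pi\Delta$, using the input $x_\theta$ and $\Delta=\pi_v(\theta)-g(x_\theta)$.
>
> **Step 2:** Let $\tau$ be twice the root mean square of $y-g'(x)$ over $L$ new samples. If $\tau=0$, return $g'$. Otherwise run Algorithm 1 on $Ln_P$ new samples with labels $(y-g'(x))/\tau$, and let $\psi$ be $\tau$ times its output.
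>
> **Step 3:** Replace $g$ by $g''=g'+\hat\Pi\psi$.

Finding $\pi_v$ is a least squares problem over a fixed semialgebraic set, whose size does not depend on $n$ or $\epsilon$. We count it as one operation.

**Theorem 10.** For every $d$ and $r$ there is an $L$ with the following property. For every $n$, every $f\in\mathcal P_n^{d,r}$ and every $\epsilon\in(0,1/2)$, given exact labels and standard Gaussian inputs, Algorithm 2 returns $g$ with
$$
\mathbb E\|g-f\|^2\le\epsilon\|f\|^2 .
$$
It uses $O(n^d\log(1/\epsilon))$ samples and $O((n^{2dr}+n^{3d})\log(1/\epsilon))$ operations.

**Proof.** Each round uses $O(n_P)$ samples and $O(D^2+n_P^3)$ operations. It remains to find $L$ such that
$$
\mathbb E\|g''-f\|^2\le\tfrac12\|g-f\|^2
$$
for all $n$, all targets and all $g$ of degree at most $\ell$. This is immediate when $g=f$. The set $V_q(\mathcal P^{d,r})$ is a cone, so otherwise we may rescale to $\|g-f\|=1$. Suppose there are counterexamples with $L_j\to\infty$. We omit the index $j$ where possible.

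*Step 1.* The function $\theta\mapsto f(x_\theta)$ is a candidate for $\pi_v$, so $\|\Delta\|\le1$. Let $e_v(\theta)=f(x_\theta)-\pi_v(\theta)$. Then $e_v\in V_q(\mathcal P^{d,2r})$ and $\mathbb Ee_v(\theta)^2\le4$. Define
$$
F_j=\Pi\big(e_v(\theta)\big)=f-g-\Pi\Delta .
$$
We have $\|F_j\|\le2$, and (7) gives $\mathbb E\|f-g'-F_j\|^2\to0$.

We check (5) for any fixed dimension $q'$. For large $j$, split the $q=L_j!$ coordinates into $q'$ equal blocks. For $\theta'\in\{\pm1\}^{q'}$, let $\theta\circ\theta'$ be $\theta$ with block $b$ multiplied by $\theta'_b$. Set
$$
e'(\theta')=e_v(\theta\circ\theta'),\qquad v'_b=\sqrt{q'/q}\,\sum_{i\in b}\theta_iv_i .
$$
Then $e'\in V_{q'}(\mathcal P^{d,2r})$, the $v'_b$ are independent standard Gaussians, and $(q')^{-1/2}\sum_b\theta'_bv'_b=x_{\theta\circ\theta'}$. For an independent uniform $\theta'$, the vector $\theta\circ\theta'$ is uniform and independent of $v$. Thus (5) holds. By Lemma 7, $(F_j)$ is measurable with respect to $\mathcal G_{\le d}$.

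*Step 2.* Almost surely, $\tau=0$ only if $g'=f$, and in that case we put $\psi=0$. By (2) and Chebyshev's inequality,
$$
\|f-g'\|\le\tau\le3\|f-g'\| \tag{8}
$$
with probability tending to one. Let $\mathcal R$ be the conditional expectation of $\|g'+\psi-f\|^2$ given $g'$ and $\tau$. For large $j$, Lemma 5 gives
$$
\mathcal R\le3\|f-g'\|^2\le24+6\|f-g'-F_j\|^2. \tag{9}
$$

We claim that $\lim_j\mathbb P(\mathcal R>\delta)=0$ for each $\delta>0$. Otherwise, for a set of $j$ in the ultrafilter, we can fix outcomes for which $\mathcal R>\delta$, (8) holds, and $\|f-g'-F_j\|\to0$. By (8) and (9), $\tau$ is then bounded above and away from zero. The targets $(f-g')/\tau$ have norm at most one, and in $\mathcal A$ they equal a multiple of $(F_j)$. Proposition 9 gives $\lim_j\mathcal R=0$, a contradiction. The claim and (9) imply $\lim_j\mathbb E\mathcal R=0$.

*Step 3.* The projection $\Pi$ is a contraction that fixes $f-g'$, and $\mathbb E\|\psi\|^2$ is bounded. By (7), $\lim_j\mathbb E\|g''-f\|^2=0$. This contradicts the choice of the counterexamples. ∎

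## 8. Conclusion

We have shown that two components of Tessellated Kernel learning, the eigenvector step and the universal base kernel, suffice to learn a suitable kernel for any polynomial model with Gaussian inputs. Each step is a convex problem. Stacking the steps reduces the sample complexity of hierarchical polynomials from the order $n^{dr}$ required by fixed kernels to the optimal order $n^d$, for all features and all polynomial links of bounded degree. With exact labels, the dependence on accuracy is logarithmic. Explicit constants, non-Gaussian inputs, and numbers of hidden features that grow polynomially with $n$ remain open.

## Appendix A. Proof of Accuracy of the Batch Averages

We use the following case of a theorem of Tikhomirov (2018). Let $X$ be a centered random vector in $\mathbb R^N$ with identity covariance and $\sup_{|a|=1}\|a^TX\|_6\le K$. Let $X_1,\dots,X_B$ be independent copies, with $B\ge2N$. With probability at least $1-1/N$,
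$$
\Big\|\frac1B\sum_iX_iX_i^T-I\Big\|_{\mathrm{op}}\le C_K\Big(\frac1B\max_i|X_i|^2+\sqrt{N/B}\Big). \tag{10}
$$

**Proof of Lemma 4.** By affine invariance, take $x$ standard Gaussian. Let $\rho=n_P/B$, so that $\rho\le4T16^{-T}$. After enlarging $C_d$, we may assume $\rho\le1/16$. Below, $C$ depends only on $d$.

Let $Z$ be the orthonormal Hermite basis of degree at most $d$. Since $h_s(t)^2\le C(1+t^2)^s$ for $1\le s\le d$, we have $|Z(x)|^2\le C(n+|x|^2)^d$. The chi-squared tail bound gives
$$
\mathbb E\max_{i\le B}|Z(x_i)|^2\le C(n+\log B)^d\le C\sqrt{n_PB}. \tag{11}
$$

Fix a weight $a(x,y)\in[1,3]$, and let $\Sigma=\mathbb E\,aZZ^T$, so that $I\preceq\Sigma\preceq3I$. Multiply $\sqrt a\,\Sigma^{-1/2}Z$ by an independent random sign. Append further independent signs to obtain a vector $X$ of dimension $N=\lceil\sqrt{n_PB}\rceil\le B/2$. This vector is centered and has identity covariance. By (2) and Khintchine's inequality, its one-dimensional marginals have $L_6$ norm at most $C$. Also, $|X|^2\le3|Z|^2+N$.

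Apply (10), bounding the maximum by (11) and Markov's inequality. With probability at least $1-C\rho^{1/4}$,
$$
|\hat{\mathbb E}_t(ap^2)-\mathbb E(ap^2)|\le C\rho^{1/4}\|p\|^2\qquad\text{whenever }\deg p\le d .
$$
The function $\alpha_t$ is determined by the earlier batches. Conditioning on them, we may take $a=1$ and $a=2+[\alpha_t]_T/T$. This gives (3) for step $t$ with error $CT\rho^{1/4}$. A union bound over $t$ gives failure probability at most $CT\rho^{1/4}$. Both quantities are at most $C_dT^22^{-T}$. ∎
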